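# A Short Proof of the BDeu Pruning Rule for Bayesian Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the main theorem of de Campos and Ji (2011), a rule that discards a parent set and all its supersets when a Bayesian network is learned with the BDeu score. The score is the logarithm of an expected monomial in the parameters. Lowering every positive exponent to one can only increase that monomial, and the required bound can be read directly from the resulting expectation. The proof needs no estimate of the Gamma or Beta function, no case analysis and no induction, and it holds for every equivalent sample size. The same idea extends the rule from Dirichlet priors to symmetric priors in general.

**Keywords:** Bayesian networks, structure learning, BDeu score, pruning of parent sets

## 1. Introduction

A Bayesian network describes a joint distribution by means of a directed acyclic graph (DAG) and a conditional distribution for each variable given its parents. Finding the graph with the best score on a data set is NP-hard (Chickering et al., 2004). Exact methods usually begin by storing the scores of candidate parent sets in a cache. There are exponentially many candidates, so these methods benefit from rules that exclude whole families of them without computing their scores.

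Teyssier and Koller (2005) use the fact that a parent set can be dropped if one of its subsets scores higher. To drop its supersets as well, one needs an upper bound on their scores. For the Bayesian Dirichlet equivalent uniform (BDeu) score, de Campos and Ji (2011, Theorem 9) obtain such a bound from the number of non-zero counts, improving on Singh and Moore (2005). Their proof goes through four lemmas and assumes that certain hyper-parameters are at most 0.8349. Cussens (2012) derives bounds from an inequality for the multivariate Beta function. The rule without the numerical assumption is due to Cussens and Bartlett (2012), and Liao et al. (2019) adapt it to near-optimal networks. Suzuki (2017) gives tighter bounds, and Suzuki and Kawahara (2017) treat a different family of scores. The closest work to ours is that of Correia et al. (2020), who strengthen the rule by elementary comparisons of rising factorials. They also obtain a separate bound by replacing the likelihood with its maximum before averaging over the prior.

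Our contribution is a simpler proof of the rule in its unrestricted form. We also bound the likelihood before averaging, but we keep one factor for each non-zero count. The sizes of the counts then disappear in the first step, and with them the quantities that the earlier proofs have to estimate.

Section 2 fixes the notation. Section 3 contains the proof and an extension to other priors. Section 4 compares the proof with earlier ones, and Section 5 gives our conclusions.

## 2. Bayesian Networks

We follow the notation of de Campos and Ji (2011). Let $X_1,\ldots,X_n$ be categorical variables, where $X_i$ has $r_i\ge 2$ categories, and fix a complete data set. A parent set $\Pi_i$ of $X_i$ is a subset of the other variables, and $r_{\Pi_i}$ is its number of joint configurations (one, if $\Pi_i$ is empty).

A *cell* is a pair $(j,k)$ formed by a configuration $j$ of $\Pi_i$ and a category $k$ of $X_i$. The count $n_{ijk}$ is the number of instances in that cell, and the cell is *occupied* if $n_{ijk}\ge1$. We write

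$$K_{ij}\doteq\{k: n_{ijk}\ge 1\},\qquad K_i^{\Pi_i}\doteq\{(j,k): n_{ijk}\ge 1\},$$

so that $|K_i^{\Pi_i}|=\sum_j|K_{ij}|$ is the number of occupied cells.

Let $\theta_{ijk}$ be the probability of category $k$ given configuration $j$. The vectors $\theta_{ij}=(\theta_{ijk})_{\forall k}$ have independent Dirichlet priors with hyper-parameters $\alpha_{ijk}>0$, and $\alpha_{ij}\doteq\sum_k\alpha_{ijk}$. With a uniform prior over graphs, a DAG $\mathcal G$ is scored by its log marginal likelihood (Cooper and Herskovits, 1992; Heckerman et al., 1995):

$$s(\mathcal G)=\sum_{i=1}^n s_i(\Pi_i),\qquad s_i(\Pi_i)=\sum_{j=1}^{r_{\Pi_i}}\log \mathbb E\Big[\prod_{k=1}^{r_i}\theta_{ijk}^{\,n_{ijk}}\Big], \tag{1}$$

where the expectation is over the prior. A DAG is *optimal* if it maximizes $s$. The BDeu score (Buntine, 1991) takes $\alpha_{ijk}=\alpha^*/(r_{\Pi_i}r_i)$ for an equivalent sample size $\alpha^*>0$. In particular, $\alpha_{ijk}=\alpha_{ij}/r_i$.

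For integers $c_k\ge0$, the moments of a Dirichlet distribution are ratios of its normalizing constants:

$$\mathbb E\Big[\prod_k\theta_{ijk}^{\,c_k}\Big]=\frac{\Gamma(\alpha_{ij})}{\Gamma(\alpha_{ij}+\sum_k c_k)}\prod_k\frac{\Gamma(\alpha_{ijk}+c_k)}{\Gamma(\alpha_{ijk})}. \tag{2}$$

Taking $c_k=n_{ijk}$ turns (1) into the usual closed form of the score, which is Equation (2) of de Campos and Ji (2011).

## 3. Properties of the Score Functions

Section 3.1 bounds the local score and deduces the pruning rule, and it contains the entire proof. Section 3.2 is a by-product.

### 3.1 BDeu Score Properties

Each occupied cell costs at least $\log r_i$.

**Lemma 1** *For the BDeu score with any $\alpha^*>0$, every parent set $\Pi_i$ satisfies $s_i(\Pi_i)\le-|K_i^{\Pi_i}|\log r_i$.*

**Proof** Fix $j$ and let $m=|K_{ij}|$. With empty products equal to one,

$$\mathbb E\Big[\prod_{k}\theta_{ijk}^{\,n_{ijk}}\Big]\;\le\;\mathbb E\Big[\prod_{k\in K_{ij}}\theta_{ijk}\Big]\;=\;\prod_{t=0}^{m-1}\frac{\alpha_{ij}/r_i}{\alpha_{ij}+t}\;\le\; r_i^{-m}. \tag{3}$$

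The first step holds because $0\le\theta_{ijk}\le1$. The second is (2) with $m$ exponents equal to one and the others zero, simplified by $\Gamma(x+1)=x\Gamma(x)$. The third holds because $t\ge0$. Now take logarithms and sum over $j$. ■

The next statement is Theorem 9 of de Campos and Ji (2011) without its hypothesis $\alpha_{ij}\le0.8349$. The passage from the bound to the rule is the same as theirs, and we include it in full.

**Theorem 2** *Consider the BDeu score with any $\alpha^*>0$. Let $\Pi_i^0\subset\Pi_i$ be parent sets of $X_i$ with $s_i(\Pi_i^0)>-|K_i^{\Pi_i}|\log r_i$. Then no $\Pi_i'\supseteq\Pi_i$ is the parent set of $X_i$ in an optimal DAG.*

**Proof** Adding parents splits each occupied cell into smaller cells, at least one of which is occupied. Hence $|K_i^{\Pi_i'}|\ge|K_i^{\Pi_i}|$, and Lemma 1 gives

$$s_i(\Pi_i')\le-|K_i^{\Pi_i'}|\log r_i\le-|K_i^{\Pi_i}|\log r_i<s_i(\Pi_i^0).$$

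In a DAG where $X_i$ has parent set $\Pi_i'$, delete the arcs from $\Pi_i'\setminus\Pi_i^0$ to $X_i$. This creates no cycle and changes no other local score, so the resulting DAG is strictly better. ■

As an illustration, take a binary variable with no parents, counts $(2,1)$ and $\alpha^*=2$. The prior is uniform, and (3) reads

$$\tfrac1{12}=\int_0^1\theta^2(1-\theta)\,d\theta\;\le\;\int_0^1\theta(1-\theta)\,d\theta=\tfrac12\cdot\tfrac13\;\le\;\tfrac14 .$$

Theorem 2 can be applied at any stage of the construction of the cache. It remains valid under structural constraints that each concern a single node and its parents, provided that $\Pi_i^0$ satisfies them, since the improved DAG in the proof is then feasible.

No difficulty is concealed in the integral behind (2). If the closed form is taken as the definition of the score, the first step of (3) says that the right-hand side of (2) does not increase with $c_k$. Indeed, raising $c_k$ by one multiplies it by the classical predictive probability $(\alpha_{ijk}+c_k)/(\alpha_{ij}+\sum_l c_l)\le1$.

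### 3.2 Properties under Symmetric Priors

The first step of (3) is valid for any prior, and the rest can be replaced by an argument that uses only symmetry. For this we use Maclaurin's inequality (Hardy et al., 1952, Theorem 52): for positive $y_1,\ldots,y_r$ and $0\le m\le r$, the average of $\prod_{k\in A}y_k$ over all $m$-element sets $A\subseteq\{1,\ldots,r\}$ is at most $(\frac1r\sum_k y_k)^m$.

**Corollary 3** *Define the score by (1), where each $\theta_{ij}$ has any prior on the strictly positive probability vectors that is invariant under permutations of the categories. The prior may depend on $i$, $\Pi_i$ and $j$. Then Lemma 1 and Theorem 2 hold for this score.*

**Proof** By symmetry, $\mathbb E[\prod_{k\in A}\theta_{ijk}]$ is the same for all sets $A$ of size $m=|K_{ij}|$. Averaging over these sets and applying Maclaurin's inequality with $\sum_k\theta_{ijk}=1$ gives $\mathbb E[\prod_{k\in K_{ij}}\theta_{ijk}]\le r_i^{-m}$. This replaces the last two steps of (3). All local scores are finite, and the rest of both proofs is unchanged. ■

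## 4. Comparison with Earlier Proofs

The proofs compared here share the short deduction of Theorem 2. They differ in how they reach the bound of Lemma 1.

De Campos and Ji (2011, Lemmas 5–8) split the closed form of the score into two sums of log-Gamma terms and bound them separately. They use two inequalities for the Beta function, distinguish the cases $|K_{ij}|=1$ and $|K_{ij}|\ge2$, and solve a Gamma function inequality numerically. That last step produces the constant 0.8349. None of these steps is needed in Section 3.1.

Correia et al. (2020, Lemmas 2–5 and Corollary 1 of the arXiv version) prove a sharper inequality, so a fair comparison keeps only the part that Lemma 1 requires. Writing $(a)_x=a(a+1)\cdots(a+x-1)$, that part has three steps:

1. Prove $(a)_{x+y}\ge(a)_x(a)_y$ by comparing factors.
2. Iterate over the categories to get $(\alpha_{ij})_{\sum_k n_{ijk}}\ge\prod_k(\alpha_{ij})_{n_{ijk}}$.
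3. Prove $(a/r_i)_x/(a)_x\le1/r_i$ for $x\ge1$ by a second comparison of factors.

The last two inequalities are then substituted into the closed form. This is already elementary, but it needs auxiliary inequalities for counts of arbitrary size. In (3), the counts are removed before anything is evaluated, and the only inequalities used are $\theta^c\le\theta$ for $c\ge1$ and $\alpha_{ij}+t\ge\alpha_{ij}$. Both earlier proofs also depend on the closed form throughout, so they do not apply to the priors of Corollary 3.

These are the two proofs that we have examined in full. We know the other works on pruning cited in Section 1 only in part, through abstracts, excerpts or later accounts, and we cannot exclude that a similarly short argument has been noticed before.

## 5. Conclusions

The BDeu pruning rule follows from two observations. Removing repeated instances from a cell cannot lower the likelihood, and once they are removed each occupied cell contributes a factor of at most $1/r_i$ to its expectation. This proves the theorem of de Campos and Ji at full strength and for every equivalent sample size, and it shows that symmetry of the prior is enough for the rule to hold. The sharper bounds of Correia et al. (2020) use the sizes of the counts, which our first step discards, and we do not claim to recover them.

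## References

W. Buntine. Theory refinement on Bayesian networks. In *Proceedings of the 7th Conference on Uncertainty in Artificial Intelligence*, pages 52–60, 1991.

D. M. Chickering, D. Heckerman, and C. Meek. Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research*, 5:1287–1330, 2004.

G. F. Cooper and E. Herskovits. A Bayesian method for the induction of probabilistic networks from data. *Machine Learning*, 9:309–347, 1992.

A. H. C. Correia, J. Cussens, and C. P. de Campos. On pruning for score-based Bayesian network structure learning. In *Proceedings of the 23rd International Conference on Artificial Intelligence and Statistics*, PMLR 108, pages 2709–2718, 2020. arXiv:1905.09943.

J. Cussens. An upper bound for BDeu local scores. In *Proceedings of the ECAI-2012 Workshop on Algorithmic Issues for Inference in Graphical Models*, 2012.

J. Cussens and M. Bartlett. *GOBNILP 1.2 User/Developer Manual*. University of York, 2012.

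C. P. de Campos and Q. Ji. Efficient structure learning of Bayesian networks using constraints. *Journal of Machine Learning Research*, 12:663–689, 2011.

G. H. Hardy, J. E. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, second edition, 1952.

D. Heckerman, D. Geiger, and D. M. Chickering. Learning Bayesian networks: The combination of knowledge and statistical data. *Machine Learning*, 20:197–243, 1995.

Z. A. Liao, C. Sharma, J. Cussens, and P. van Beek. Finding all Bayesian network structures within a factor of optimal. In *Proceedings of the 33rd AAAI Conference on Artificial Intelligence*, 2019. arXiv:1811.05039.

A. P. Singh and A. W. Moore. Finding optimal Bayesian networks by dynamic programming. Technical Report CMU-CALD-05-106, Carnegie Mellon University, 2005.

J. Suzuki. An efficient Bayesian network structure learning strategy. *New Generation Computing*, 35:105–124, 2017.

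J. Suzuki and J. Kawahara. Branch and bound for regular Bayesian network structure learning. In *Proceedings of the 33rd Conference on Uncertainty in Artificial Intelligence*, 2017.

M. Teyssier and D. Koller. Ordering-based search: A simple and effective algorithm for learning Bayesian networks. In *Proceedings of the 21st Conference on Uncertainty in Artificial Intelligence*, pages 584–590, 2005.
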